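# Learning Kernel Perceptrons on Noisy Data from Pairs of Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Stempfel and Ralaivola that large-margin halfspaces in a Hilbert space can be learned under uniform classification noise, with polynomial sample size and running time that do not depend on the dimension. Our learner reads examples two at a time. When the segment joining them meets the current hyperplane, it adds the meeting point to the weight vector. This update is orthogonal to the weight vector, and the noise only multiplies its mean by a positive constant, so the classical Perceptron argument applies. A majority vote then orients the hyperplane. The proof uses no projection, uniform convergence, surrogate loss, step size or search for the noise rate. Its only tail bound is Markov's inequality.

**Keywords:** Perceptron, Classification Noise, Kernel Classifier, Margin

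## 1 Introduction

On clean data, the analysis of the Perceptron rests on two observations: the weight vector grows slowly in norm, and it advances steadily in the direction of the target (Block, 1962; Novikoff, 1962). Neither involves the dimension, which is why the algorithm suits kernel methods.

When labels are flipped at random, this argument fails for the usual update. Stempfel & Ralaivola (2007) proved that dimension-independent learning is nevertheless possible. They project the data onto a random finite-dimensional subspace and show that an algorithm of Bylander (1998) withstands the errors caused by the projection. Later proofs, such as those of Diakonikolas *et al.* (2023) and Chandrasekaran *et al.* (2024), are shorter. They analyze gradient steps that contain the noise rate, and a separate reduction deals with the fact that this rate is unknown.

We show that a different update makes the two classical observations valid on noisy data, whatever the noise rate. The full theorem then follows from three lemmas of a few lines each.

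Section 2 fixes the setting and states the theorem, and Section 3 proves it. Section 4 compares the proof with earlier ones and credits the ideas it borrows. The Appendix contains two refinements that the theorem does not need.

## 2 Problem Setting and Main Result

**Remark 1** (Conventions). The input space $\mathcal X$ is a separable real Hilbert space, and hyperplanes pass through the origin. As in Stempfel & Ralaivola (2007), a labeled example $(\mathbf x,y)$ is represented by $y\mathbf x/\|\mathbf x\|$. Examples are thus unit vectors, flipping a label negates the example, and $\mathbf w$ is correct on $\mathbf x$ when $\mathbf w\cdot\mathbf x>0$. An arithmetic operation, an inner product of two examples, or the draw of a random index costs one unit of time. We set $\operatorname{sgn}(0)=0$.

### 2.1 Margins and Classification Noise

**Definition 1** (Separable distributions). For $\gamma>0$, a distribution $D$ on the unit sphere of $\mathcal X$ belongs to $\mathcal D^{\gamma,0}$ if some unit vector $\mathbf w^*$ satisfies $\mathbf w^*\cdot\mathbf x\ge\gamma$ for $D$-almost every $\mathbf x$. This forces $\gamma\le1$. The error of a vector $\mathbf w$ is
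$$\operatorname{err}(\mathbf w)=\Pr_{\mathbf x\sim D}[\mathbf w\cdot\mathbf x\le0].$$

**Definition 2** (Classification noise; Angluin & Laird, 1988). For $\eta\in[0,1/2)$, let $U^\eta(D)$ be the law of $\mathbf z=s\mathbf x$, where $\mathbf x\sim D$ and $s$ is an independent sign equal to $-1$ with probability $\eta$. We write
$$\rho=E[s]=1-2\eta.$$

Throughout, $\mathbf x$ denotes a clean example and $\mathbf z$ a noisy one.

### 2.2 Main Result: Learning in Any Dimension

The following is Theorem 2 of Stempfel & Ralaivola (2007), with explicit polynomials.

**Theorem 1.** *There is an algorithm with the following property. Let $\varepsilon,\delta\in(0,1)$, $\gamma>0$, $\eta\in[0,1/2)$ and $D\in\mathcal D^{\gamma,0}$. Given at least*
$$p=\frac{30}{\big(\varepsilon\delta(1-2\eta)\gamma\big)^2}$$
*independent examples from $U^\eta(D)$, it runs in time $q=O(p^2)$ and outputs a linear classifier $\hat{\mathbf w}$ such that $\operatorname{err}(\hat{\mathbf w})\le\varepsilon$ with probability at least $1-\delta$.*

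## 3 Combining Pairwise Updates and a Majority Vote

The proof has two steps. Section 3.1 finds a hyperplane that has nearly all of $D$ on one side. Section 3.2 finds out which side that is.

### 3.1 Perceptron Learning with Crossing Points

**Definition 3** (Crossing point). Let $\mathbf w\in\mathcal X$, and let $\mathbf a,\mathbf b$ lie in the unit ball. Define $c_{\mathbf w}(\mathbf a,\mathbf b)$ as the first point of the segment from $\mathbf a$ to $\mathbf b$ that is orthogonal to $\mathbf w$, and as $\mathbf 0$ if there is none. Explicitly,
$$
c_{\mathbf w}(\mathbf a,\mathbf b)=
\begin{cases}
\mathbf 0&\text{if }(\mathbf w\cdot\mathbf a)(\mathbf w\cdot\mathbf b)>0,\\[2pt]
\mathbf a&\text{if }\mathbf w\cdot\mathbf a=0,\\[2pt]
\dfrac{|\mathbf w\cdot\mathbf b|\,\mathbf a+|\mathbf w\cdot\mathbf a|\,\mathbf b}{|\mathbf w\cdot\mathbf a|+|\mathbf w\cdot\mathbf b|}&\text{otherwise.}
\end{cases}
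$$
The *crossing probability* of $\mathbf w$ is
$$\kappa(\mathbf w)=\Pr\big[(\mathbf w\cdot\mathbf x)(\mathbf w\cdot\mathbf x')\le0\big],$$
where $\mathbf x,\mathbf x'\sim D$ are independent.

Three properties follow directly from the definition.

* **(a)** $c_{\mathbf w}(\mathbf a,\mathbf b)$ is orthogonal to $\mathbf w$ and has norm at most $1$.
* **(b)** $c_{\mathbf w}$ is odd: $c_{\mathbf w}(-\mathbf a,-\mathbf b)=-c_{\mathbf w}(\mathbf a,\mathbf b)$.
* **(c)** $E[\mathbf w^*\cdot c_{\mathbf w}(\mathbf x,\mathbf x')]\ge\gamma\,\kappa(\mathbf w)$, because every point on a segment between two clean examples has inner product at least $\gamma$ with $\mathbf w^*$.

> **Algorithm 1** Crossing Perceptron
>
> **Input:** noisy examples $\mathbf z_1,\dots,\mathbf z_{3T}$
>
> 1. Set $\mathbf w_0=\mathbf 0$. For $t=1,\dots,T$, set $\mathbf w_t=\mathbf w_{t-1}+c_{\mathbf w_{t-1}}(\mathbf z_{2t-1},\mathbf z_{2t})$.
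> 2. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$.
> 3. Return $\hat{\mathbf w}=v(\mathbf w_\tau)\,\mathbf w_\tau$, where $v(\mathbf w)=\frac1T\sum_{j=2T+1}^{3T}\operatorname{sgn}(\mathbf w\cdot\mathbf z_j)$.

The first lemma explains why the update needs no correction for the noise.

**Lemma 1.** *Let $g$ be a bounded measurable real function with $g(-\mathbf a,-\mathbf b)=-g(\mathbf a,\mathbf b)$. For independent $\mathbf z,\mathbf z'\sim U^\eta(D)$ and independent $\mathbf x,\mathbf x'\sim D$,*
$$E[g(\mathbf z,\mathbf z')]=\rho\,E[g(\mathbf x,\mathbf x')].$$

*Proof.* Condition on the clean pair $(\mathbf x,\mathbf x')$ underlying $(\mathbf z,\mathbf z')$. The outcomes $(\mathbf x,-\mathbf x')$ and $(-\mathbf x,\mathbf x')$ are equally likely and give opposite values of $g$, so they cancel. The other two outcomes contribute $\big((1-\eta)^2-\eta^2\big)g(\mathbf x,\mathbf x')=\rho\,g(\mathbf x,\mathbf x')$. □

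We can now run the argument of Block and Novikoff.

**Lemma 2.** $\displaystyle E[\kappa(\mathbf w_\tau)]\le\frac1{\rho\gamma\sqrt T}$.

*Proof.* By (a) and Pythagoras' theorem, $\|\mathbf w_T\|^2\le T$. The $t$-th pair is independent of $\mathbf w_{t-1}$, so (b), Lemma 1 and (c) give
$$E[\mathbf w^*\cdot(\mathbf w_t-\mathbf w_{t-1})\mid\mathbf w_{t-1}]\ge\rho\gamma\,\kappa(\mathbf w_{t-1}).$$
Taking expectations and summing over $t$, we obtain
$$\rho\gamma\,T\,E[\kappa(\mathbf w_\tau)]\le E[\mathbf w^*\cdot\mathbf w_T]\le\sqrt T.\qquad\square$$

### 3.2 Orienting the Hyperplane

The crossing probability does not distinguish $\mathbf w$ from $-\mathbf w$. The vote $v$ chooses between them.

**Lemma 3.** *For every fixed $\mathbf w\in\mathcal X$,*
$$E\big[\operatorname{err}(v(\mathbf w)\,\mathbf w)\big]\le2\kappa(\mathbf w)+\frac1{\rho\sqrt T}.$$

*Proof.* Let $\mathbf x\sim D$ be an independent test example, and put $Y=v(\mathbf w)\operatorname{sgn}(\mathbf w\cdot\mathbf x)$. The left-hand side equals $\Pr[Y\le0]$. For the $T$ voting examples, write $\mathbf z_j=s_j\mathbf x_j$ and $b_j=\operatorname{sgn}\big((\mathbf w\cdot\mathbf x)(\mathbf w\cdot\mathbf x_j)\big)$. Then $Y=\frac1T\sum_j s_jb_j$, so
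$$Y-\rho=\frac1T\sum_j(s_j-\rho)b_j-\frac\rho T\sum_j(1-b_j).$$
Given the clean examples, the terms $(s_j-\rho)b_j$ are independent and centered, with variance at most $1$. Their average therefore has expected absolute value at most $1/\sqrt T$. Each $1-b_j$ lies in $[0,2]$ and is nonzero with probability $\kappa(\mathbf w)$. Hence
$$E|Y-\rho|\le\frac1{\sqrt T}+2\rho\,\kappa(\mathbf w).\tag{1}$$
By Markov's inequality, $\Pr[Y\le0]\le E|Y-\rho|/\rho$. □

*Proof of Theorem 1.* The voting examples are independent of $\mathbf w_\tau$. Since $\gamma\le1$, Lemmas 2 and 3 give, for every $T\ge1$,
$$E[\operatorname{err}(\hat{\mathbf w})]\le\frac3{\rho\gamma\sqrt T}.\tag{2}$$
Take $T=\lceil9/(\varepsilon\delta\rho\gamma)^2\rceil$, so that $3T\le p$, and run Algorithm 1 on the first $3T$ examples. The bound in (2) is then at most $\varepsilon\delta$, and Markov's inequality gives $\Pr[\operatorname{err}(\hat{\mathbf w})>\varepsilon]\le\delta$.

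For the running time, store each $\mathbf w_t$ as a linear combination of $\mathbf z_1,\dots,\mathbf z_{2t}$. The algorithm computes $3T$ inner products of the form $\mathbf w_t\cdot\mathbf z_j$, each in time $O(T)$. The total time is $O(T^2)=O(p^2)$. □

**Remark 2** (What the learner must know). The parameters $\varepsilon,\delta,\gamma,\eta$ serve only to decide how many examples to read. In Stempfel & Ralaivola (2007) they similarly set the projection dimension and the number of updates. Because (2) holds for every $T$, any lower bounds on $\gamma$ and $\rho$ can replace the true values. A learner that knows none of the parameters can use its whole sample of size $m\ge p$, with $T=\lfloor m/3\rfloor$. It has the same guarantee and runs in time $O(m^2)$.

## 4 Related Work

Noise-tolerant Perceptrons go back to Bylander (1994, 1998), Blum *et al.* (1996) and Cohen (1997), who build updates from averages of many examples. The closest ancestor of our rule is the update of Bylander (1998) used by Stempfel & Ralaivola (2007). It takes a convex combination of two sample means that is nearly orthogonal to $\mathbf w$, and then projects away the remaining component. The idea of letting orthogonality determine the mixing weights thus comes from that work. Its analysis requires the sample means to be accurate for all $\mathbf w$ at once. This brings in the dimension, which Stempfel and Ralaivola then remove by random projection and an analysis of malicious noise. We mix two single examples instead, and the exact identity of Lemma 1 replaces all these estimates.

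The shortest earlier proofs that we know use the leaky ReLU loss (see Diakonikolas *et al.*, 2019). In our notation, and apart from ties, its descent direction is proportional to
$$\mathbf z-\rho\operatorname{sgn}(\mathbf w\cdot\mathbf z)\,\mathbf z.\tag{3}$$
Diakonikolas *et al.* (2023) analyze projected subgradient descent along (3), using a regret bound, uniform convergence, dimension reduction and hold-out selection. Chandrasekaran *et al.* (2024) divide (3) by $|\mathbf w\cdot\mathbf z|+\gamma$. Their proof combines a separation lemma, a stochastic descent argument with a tuned step size, and hold-out selection. Diakonikolas & Zarifis (2024) independently use a similar weighting. These last two results also cover Massart noise, which ours does not. Kontonis *et al.* (2023) give another iteration for uniform noise.

The mean of (3) is a multiple of the clean Perceptron update, so (3) also admits a brief analysis if the learner is told $\rho$ exactly. That analysis does not survive replacing $\rho$ by a crude lower bound. The standard remedy is to run the learner on a grid of candidate noise rates, show that a nearby candidate is good enough, and select among the outputs on fresh data. Such a grid still appears in Ma *et al.* (2026). Our proof needs none of these three steps. It analyzes a single run of an update that contains no parameter, and the only thing left to estimate is a sign.

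The other ingredients also have precedents. For functions of one example, the scaling of odd statistics by $1-2\eta$ is familiar from statistical query learning (Kearns, 1998) and from noise-robust losses (van Rooyen *et al.*, 2015). Charoenphakdee *et al.* (2019) prove an identity analogous to Lemma 1 for pairwise ranking risks with symmetric losses. Learning a classifier up to sign from pairs and orienting it afterwards is studied by Bao *et al.* (2022). Returning a random iterate is the usual online-to-batch conversion. To our knowledge, the crossing-point update and the resulting proof are new.

## 5 Conclusion and Outlook

Dimension-independent learning under classification noise follows from three properties of the point where a segment meets a hyperplane. It is orthogonal to the weight vector, it is an odd function of the endpoints, and it inherits their margin.

The cancellation in Lemma 1 uses the fact that both examples are flipped with the same probability. We do not know whether an equally simple parameter-free update handles noise rates that vary with the example.

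## Appendix

Theorem 1 asks only for polynomial dependence on $1/\delta$. Choosing the best iterate instead of a random one makes this dependence logarithmic.

We use the Hoeffding–Azuma inequality in the following form (Cesa-Bianchi & Lugosi, 2006, Lemma A.7). Let $X_1,\dots,X_T\in[-1,1]$ be adapted to a filtration $(\mathcal F_t)$, let $M=\frac1T\sum_t(X_t-E[X_t\mid\mathcal F_{t-1}])$, and let $\alpha>0$. Then each of the events $M>\alpha$ and $M<-\alpha$ has probability at most $e^{-T\alpha^2/2}$.

**Proposition 1** (High confidence). *Modify Algorithm 1 to return a vector $\hat{\mathbf w}$ that maximizes $v$ among $\pm\mathbf w_0,\dots,\pm\mathbf w_{T-1}$. The running time remains $O(T^2)$, and with probability at least $1-\delta$,*
$$\operatorname{err}(\hat{\mathbf w})\le\frac{6\alpha}{\rho\gamma},\qquad\text{where }\alpha=\sqrt{\frac2T\ln\frac{2T+1}\delta}.$$

*Proof.* Apply the inequality to the increments $\mathbf w^*\cdot(\mathbf w_t-\mathbf w_{t-1})$, whose conditional means are bounded below in the proof of Lemma 2. Apply it also in both directions to each $v(\mathbf w_t)$, conditionally on the first $2T$ examples. With probability at least $1-\delta$, we obtain both
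$$\frac{\rho\gamma}T\sum_{t=0}^{T-1}\kappa(\mathbf w_t)\le\frac1{\sqrt T}+\alpha\le2\alpha$$
and $|v(\mathbf w)-\rho(a_{\mathbf w}-b_{\mathbf w})|\le\alpha$ for every candidate $\mathbf w$. Here $a_{\mathbf w}=\Pr_D[\mathbf w\cdot\mathbf x>0]$ and $b_{\mathbf w}=\Pr_D[\mathbf w\cdot\mathbf x<0]$.

Since $1-\kappa(\mathbf w)=a_{\mathbf w}^2+b_{\mathbf w}^2\le\max(a_{\mathbf w},b_{\mathbf w})$, some candidate $\mathbf w^\circ$ has error at most $2\alpha/(\rho\gamma)$. Moreover, $1-2\operatorname{err}(\mathbf w)\le a_{\mathbf w}-b_{\mathbf w}\le1-\operatorname{err}(\mathbf w)$. Therefore
$$\rho\big(1-\operatorname{err}(\hat{\mathbf w})\big)+\alpha\ge v(\hat{\mathbf w})\ge v(\mathbf w^\circ)\ge\rho\big(1-2\operatorname{err}(\mathbf w^\circ)\big)-\alpha,$$
which gives $\operatorname{err}(\hat{\mathbf w})\le2\operatorname{err}(\mathbf w^\circ)+2\alpha/\rho\le6\alpha/(\rho\gamma)$.

Finally, $\mathbf w_t\cdot\mathbf z_j$ is obtained from $\mathbf w_{t-1}\cdot\mathbf z_j$ in constant time, so all the votes together cost $O(T^2)$. □

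The resulting sample size is $\tilde O\big((\varepsilon\rho\gamma)^{-2}\big)$. This agrees with the bound $\tilde O\big((\varepsilon'\gamma)^{-2}\big)$ of Diakonikolas *et al.* (2023), where $\varepsilon'=\rho\varepsilon$ is the excess error on noisy labels.

Stempfel & Ralaivola (2007) also allow a small fraction $\theta$ of the examples to be arbitrary. Algorithm 1 tolerates this without modification.

**Proposition 2** (Mixed noise). *Suppose the examples are drawn independently from a distribution on the unit ball within total variation distance $\theta$ of $U^\eta(D)$. Then the output of Algorithm 1 satisfies*
$$E[\operatorname{err}(\hat{\mathbf w})]\le\frac{3/\sqrt T+10\theta}{\rho\gamma}.$$

*Proof.* The law of a pair changes by at most $2\theta$ in total variation, and $|\mathbf w^*\cdot c_{\mathbf w}|\le1$. Each conditional mean in Lemma 2 thus drops by at most $4\theta$, while $\|\mathbf w_T\|^2\le T$ still holds. Hence $E[\kappa(\mathbf w_\tau)]\le(1/\sqrt T+4\theta)/(\rho\gamma)$.

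Next, couple each voting example with a draw from $U^\eta(D)$ that differs from it with probability at most $\theta$. This adds at most $2\theta$ to the right-hand side of (1). The expected error is therefore at most $2E[\kappa(\mathbf w_\tau)]+(1/\sqrt T+2\theta)/\rho$, and the claim follows from $\gamma\le1$. □
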